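# On the Existence of Discrete Predictive Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Löhr and Ay showed that every hidden Markov model yields a predictive model, and that such a model can be discrete although the $\varepsilon$-machine is uncountable. We determine which stationary ergodic processes over a finite alphabet have a countable predictive model. They are exactly those for which the joint law of past and future dominates a non-zero product measure. For every $\psi$-mixing process, and in particular every finitely dependent one, we construct such a model that returns to a fixed memory state infinitely often. We also show that predictive models can be more concise than all stationary hidden Markov models: there are processes that have a predictive memory of arbitrarily small entropy, but no stationary generator with countably many states.

*Keywords:* predictive models, hidden Markov models, $\varepsilon$-machines, regeneration, $\psi$-mixing

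## Contents

1 Introduction
2 Countable predictive models
3 Can the memory be reset?
4 Conclusions
A Appendix: Construction of the reset state

# 1 Introduction

## 1.1 Discrete models of prediction

The $\varepsilon$-machine of computational mechanics is built on the minimal sufficient statistic of the past for the future [Shalizi and Crutchfield, 2001]. In [Löhr and Ay, 2009], sufficient (*prescient*) memories are compared with *predictive* memories, which only have to allow sampling from the correct conditional law of the future. The main result there is that the second class is strictly larger and contains much smaller models. Every prescient memory is predictive, every hidden Markov model (HMM) induces a predictive model, and a certain HMM with two states has uncountably many causal states.

Both constructions start from a given model, and both produce stationary HMMs. This leaves two questions. For which processes can the infinite history be replaced by a discrete predictive memory? And can such a memory exist when no discrete stationary HMM does? We answer both.

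## 1.2 The main idea and results

Consider first a single pair $X_{\mathsf p},X_{\mathsf f}$ of random variables. A countable predictive memory is the same as a decomposition of their joint law into countably many product measures. Finding one product component says nothing about the remainder. For instance, let $X_{\mathsf p}$ be uniform on $[0,1]$, and let a fair coin decide whether $X_{\mathsf f}$ equals $X_{\mathsf p}$ or is an independent copy. Half of the law is a product, but the other half cannot be decomposed.

For a stationary process, a product component can be shifted in time, and ergodicity forces its shifts to exhaust the law. The resulting generator stores all of its output. Most of our work goes into replacing it by one that resets its memory again and again.

For a word $w$, let $P(w)$ denote its probability. The mixing condition we use is that there are $d\ge0$ and $C\ge1$ with

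$$C^{-1}P(u)P(v)\;\le\;\sum_{|a|=d}P(uav)\;\le\;C\,P(u)P(v)\qquad\text{for all words }u,v. \tag{1}$$

A process is *$\psi$-mixing* if $C$ can be taken arbitrarily close to $1$ for large $d$. Finitely dependent processes satisfy (1) with $C=1$.

**Theorem 1.1 (main result).** *Consider stationary ergodic processes over a finite alphabet, and prediction from infinite histories.*

1. *A process has a countable predictive model if and only if the joint law of its past and future dominates a non-zero product measure.*
2. *Every process satisfying (1) has a countable predictive model in which one fixed state is almost surely visited infinitely often. Thus, given the past, the future is distributed as a finite random word followed by i.i.d. finite words whose law does not depend on the past.*
3. *For every $\varepsilon>0$, there is a process on four letters that has a predictive memory of entropy less than $\varepsilon$, but is not generated by any stationary HMM with countably many states.*

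The three parts are Theorem 2.4, Theorem 3.4 and Example 3.5. We also show that a countable predictive model need not admit a reset state (Example 3.6), and that small predictive information does not guarantee a countable predictive model (Example 3.7).

## 1.3 Related models: HMMs, regeneration, and common information

Processes with a finite HMM are characterized in [Heller, 1965]. The infimum of the state entropy over stationary HMMs is the *generative complexity* of [Löhr, 2012]. The least entropy of a variable that makes two given variables conditionally independent is studied in [Kumar et al., 2014], and is used in [Ruebeck et al., 2018] to find the minimal generators of binary Markov chains. By part 3, the first quantity can be infinite while the second, applied to past and future, is arbitrarily small.

Representations by independent blocks are known for Gibbs states with Hölder potentials [Lalley, 1986], under quantitative continuity assumptions on the transition probabilities [Berbee, 1987, Comets et al., 2002], and for certain context trees [Gallo, 2011]. For particular finitely dependent colorings, countable Markov representations are given in [Holroyd et al., 2020]. Part 2 requires no continuity, positivity or rate of mixing.

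We do not assert that our blocks have finite mean length. Our hidden chain is therefore not claimed to be stationary, in contrast to the representations considered in [Berbee and Bradley, 1984] and in de Valk's problem as discussed in [Holroyd and Liggett, 2016].

Several ideas are borrowed. Product minorants underlie the splitting of Markov chains [Athreya and Ney, 1978, Nummelin, 1978], and densities without such minorants appear in [Kendall and Montana, 2002]. Treating countable unions of rectangles like open sets goes back to [Erdos et al., 1998]. The proof of Theorem 3.4 is a quantitative relative of the proof that specification yields a synchronizing word [Bertrand, 1988]. The appendix exhausts a measure step by step, in the spirit of the filling scheme [Rost, 1971].

# 2 Countable predictive models

## 2.1 The setting

Throughout, $X_{\mathbb Z}$ is a stationary ergodic process with finite alphabet $\mathsf D$. Its law $P$ is a measure on $\Omega_-\times\Omega_+$, where $\Omega_-=\mathsf D^{-\mathbb N_0}$ and $\Omega_+=\mathsf D^{\mathbb N}$. The marginals are $P_-$ and $P_+$, and $\sigma$ is the left shift.

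For a word $w$, let $[w]\subseteq\Omega_+$ be the set of sequences beginning with $w$. For a measure $\nu$ on $\Omega_+$, let $w\nu$ be its image under $y\mapsto wy$. All measures are finite and non-negative, $|\nu|$ is the total mass, and $\nu|_K$ is the restriction to $K$.

We use the definitions for infinite histories from [Löhr and Ay, 2009, Appendix A].

**Definition 2.1 (predictive model, stationary HMM).** Let $\mathsf M$ be countable and let $\mathsf{gen}\colon\mathsf M\to\mathcal P(\mathsf D\times\mathsf M)$ be a Markov kernel, the *generator*. Iterating it from the state $m$ produces an output sequence with law $\nu_m$.

A Markov kernel $\mathsf{mem}\colon\Omega_-\to\mathcal P(\mathsf M)$, together with $\mathsf{gen}$, is a *countable predictive model* if

$$\mathbb P(X_{\mathbb N}\in\cdot\mid X_{-\mathbb N_0}=x)\;=\;\sum_m\mathsf{mem}(x;m)\,\nu_m\qquad\text{for }P_-\text{-a.e. }x.$$

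The *entropy of the memory* is the entropy of the state $M$ drawn by $\mathsf{mem}$ at time zero.

The generator is a *countable stationary HMM* of the process if $P_+=\sum_m\pi(m)\nu_m$ for an invariant distribution $\pi$ of its state chain.

We call $P$ *decomposable* if it is a countable sum of product measures on $\Omega_-\times\Omega_+$.

**Proposition 2.2 (decomposition as predictive model).** *A countable predictive model exists if and only if $P$ is decomposable. If a discrete variable $M$ makes past and future conditionally independent, there is a countable predictive model whose memory has entropy $H(M)$.*

*Proof.* Given a model, put $\mu_m(\mathrm dx)=\mathsf{mem}(x;m)P_-(\mathrm dx)$. Then $P=\sum_m\mu_m\otimes\nu_m$.

Conversely, take such a decomposition with $|\nu_m|=1$. Use as states the pairs $(m,w)$ with $\nu_m[w]>0$. From $(m,w)$, emit $a$ and move to $(m,wa)$ with probability $\nu_m[wa]/\nu_m[w]$. The output law of $(m,\emptyset)$ is $\nu_m$, so $\mathsf{mem}(x;(m,\emptyset))=\frac{\mathrm d\mu_m}{\mathrm dP_-}(x)$ is predictive. This memory has distribution $(|\mu_m|)_m$, which gives the last claim. □

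## 2.2 One product component is enough

A *rectangle* is a measurable product set in $\Omega_-\times\Omega_+$. A *step function* is a finite non-negative linear combination of indicators of rectangles.

**Lemma 2.3 (sums of products).** *For a function $h\ge0$ on $\Omega_-\times\Omega_+$, the following are equivalent:*

1. *$h$ is a countable sum of functions $a(x)b(y)$ with $a,b\ge0$ measurable.*
2. *$h$ is the supremum of countably many step functions.*
3. *Each set $\{h>t\}$, $t\ge0$, is a countable union of rectangles.*

*In this case, $h$ is an increasing limit of step functions.*

*Proof.* Approximating the factors from below by simple functions shows that 1 implies 2. Finitely many step functions are constant on the cells of a common finite grid. Hence maxima and non-negative differences of step functions are step functions. Under 2, $h$ is therefore an increasing limit of step functions, and summing the increments gives 1. Clearly 2 implies 3. Under 3, $h$ is the supremum of the functions $t1_R$, where $t$ is rational and $R$ runs through the rectangles forming $\{h>t\}$. □

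Suppose that $0\ne\mu\otimes\nu\le P$, and let $\varphi\le1$ be the density of $\mu\otimes\nu$ with respect to $P$. By stationarity,

$$(\varphi\circ\sigma^n)\,P\;=\;\sum_{|w|=n}\mu^w\otimes w\nu,\qquad\text{where }\ \mu^w(A):=\mu(\{xw: x\in A\}). \tag{2}$$

**Theorem 2.4 (existence of countable models).** *The process has a countable predictive model if and only if $P\ge\mu\otimes\nu$ for some non-zero measures $\mu$ and $\nu$.*

*Proof.* Necessity follows from Proposition 2.2. For sufficiency, note that a product measure dominated by $P$ has a density $a(x)b(y)$ with respect to $P_-\otimes P_+$. So the measure (2) has a density $h_n$ that is a finite sum of products.

By ergodicity, $\sup_{n\ge0}\varphi\circ\sigma^n$ almost surely equals the constant $s=\operatorname{ess\,sup}\varphi>0$. The least upper bound of the measures (2) is therefore $sP$. Thus $P$ has density $s^{-1}\sup_nh_n$ with respect to $P_-\otimes P_+$. By Lemma 2.3, this density is a countable sum of products, and $P$ is decomposable. □

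# 3 Can the memory be reset?

## 3.1 Recurrent models of mixing processes

The generator in Proposition 2.2 never visits a state twice. We now ask for one that does.

**Definition 3.1 (recurrent).** A countable predictive model is *recurrent* if some fixed state, the *reset state*, is almost surely visited infinitely often.

By the strong Markov property, the words emitted between successive visits to the reset state are i.i.d. We call their possible values *blocks*. Every finite concatenation of blocks has positive probability under $P$.

**Proposition 3.2 (sources of recurrent models).**

1. *A process with a countable stationary HMM has a recurrent model whose reset state is visited with positive frequency.*
2. *A recurrent model exists if there are a probability measure $\nu$ on $\Omega_+$, a probability distribution $f$ on non-empty words, and measures $\mu_w$ on $\Omega_-$ such that*

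$$\nu=\sum_wf(w)\,w\nu\qquad\text{and}\qquad P=\sum_w\mu_w\otimes w\nu. \tag{3}$$

*Proof.*
1. An invariant distribution is carried by positive recurrent classes. Conditioning on one class of positive mass gives a stationary output law that is absolutely continuous with respect to $P$. By ergodicity it equals $P$. The conditional law of the current state given the past output is a predictive memory map [Löhr and Ay, 2009, Proposition A.4].

2. Take all words as states. The state $aw$ emits the letter $a$ and moves to $w$. The empty word draws $aw$ from $f$, emits $a$ and moves to $w$. Iterating the first equation in (3) shows that $\nu$ is the law of a concatenation of independent words with law $f$. So the output law of the state $w$ is $w\nu$, and $\mathsf{mem}(x;w)=\frac{\mathrm d\mu_w}{\mathrm dP_-}(x)$ is predictive. The empty word is a reset state. □

The next theorem turns an inequality with an arbitrarily small constant into the exact identities (3). It is proved in the appendix.

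**Theorem 3.3 (criterion for recurrence).** *Let $\mathsf S$ be a set of non-empty words that is closed under concatenation. Let $\mathsf S_+\subseteq\Omega_+$ be the set of futures with infinitely many prefixes in $\mathsf S$, and $\mathsf S_-\subseteq\Omega_-$ the set of pasts with infinitely many suffixes in $\mathsf S$. Assume that $P_+(\mathsf S_+)>0$, that $P_-(\mathsf S_-)>0$, and that for some $c>0$*

$$P(vw)\;\ge\;c\,P(v)P(w)\qquad\text{for all }v,w\in\mathsf S. \tag{4}$$

*Then the process has a representation (3), and hence a recurrent model.*

Condition (1) does not give (4) directly, because the word $a$ that fills the gap may depend on all of $u$ and $v$. We show that a single filling works for a large enough family of words.

**Theorem 3.4 (mixing implies recurrence).** *Every stationary process satisfying (1) has a representation (3), and hence a recurrent model.*

*Proof.* The lower bound in (1) extends to arbitrary events before and after a gap of length $d$. An invariant event agrees almost surely with an event of the first kind, and its complement with one of the second kind. Hence the process is ergodic. We verify the assumptions of Theorem 3.3.

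*Choice of a filling.* For words $u,v$ of positive probability and $K\ge1$, define the following sets of words of positive probability:

$$U_K(u):=\Big\{u':\ \frac{P(u'y)}{P(u')}\le K\frac{P(uy)}{P(u)}\ \text{ for all words }y\Big\},$$

$$V_K(v):=\Big\{v':\ \frac{P(xv')}{P(v')}\le K\frac{P(xv)}{P(v)}\ \text{ for all words }x\Big\}.$$

Put $h_a(u,v):=P(uav)/(P(u)P(v))$. Applying the two definitions in turn gives

$$h_a(u',v')\le K^2h_a(u,v)\qquad\text{for }u'\in U_K(u),\ v'\in V_K(v). \tag{5}$$

Let $a_1,\dots,a_q$ be the words of length $d$, and let $K_0:=q^2C^4$. For $i=q,\dots,1$ define

$$\varepsilon_i:=\frac1{qC}\prod_{j>i}K_j^{-2},\qquad K_i:=\frac{CK_0}{\varepsilon_i}.$$

Start with $u_0=v_0=\emptyset$. At step $i$, choose if possible $u_i\in U_{K_i}(u_{i-1})$ and $v_i\in V_{K_i}(v_{i-1})$ with $h_{a_i}(u_i,v_i)<\varepsilon_i$. If all $q$ steps were possible, (5) would give $h_{a_i}(u_q,v_q)<1/(qC)$ for every $i$. This contradicts (1).

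So some step $i$ is impossible. Write $u=u_{i-1}$, $v=v_{i-1}$, $a=a_i$, $\varepsilon=\varepsilon_i$, $U=U_{K_i}(u)$ and $V=V_{K_i}(v)$. Then

$$P(u'av')\ge\varepsilon P(u')P(v')\qquad\text{for all }u'\in U,\ v'\in V. \tag{6}$$

*Construction of $\mathsf S$.* For every non-empty word $y$ with $P(y)>0$, use (1) twice to choose $b,b'$ of length $d$ such that $z_y:=vbyb'u$ satisfies

$$P(z_y)\ge(qC)^{-2}P(v)P(y)P(u). \tag{7}$$

Since $P(xz_y)\le C^2P(xv)P(y)P(u)$, we have $z_y\in V_{K_0}(v)$. By symmetry, $z_y\in U_{K_0}(u)$.

Let $\mathsf T$ consist of all words $z_{y_1}a\,z_{y_2}a\cdots a\,z_{y_k}$ with $k\ge1$. We show $\mathsf T\subseteq U\cap V$ by induction over $k$. The case $k=1$ holds because $K_0\le K_i$. For $k>1$, write $t=z\,a\,t'$ with $z=z_{y_1}$. By (1), (6) and the induction hypothesis,

$$\frac{P(xt)}{P(t)}\;\le\;\frac{C\,P(xz)P(t')}{\varepsilon\,P(z)P(t')}\;\le\;\frac{CK_0}{\varepsilon}\,\frac{P(xv)}{P(v)}.$$

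Thus $t\in V$. Splitting off the last factor instead gives $t\in U$.

The set $\mathsf S:=\{ta:t\in\mathsf T\}$ is closed under concatenation. For $t,t'\in\mathsf T$, two applications of (6) give

$$P(ta\,t'a)\;\ge\;P(tat'av)\;\ge\;\varepsilon^2P(v)P(t)P(t')\;\ge\;\varepsilon^2P(v)\,P(ta)P(t'a),$$

which is (4). Finally, (6) and (7) give

$$\sum_{|y|=n}P(z_ya)\;\ge\;\varepsilon(qC)^{-2}P(u)P(v)^2\qquad\text{for every }n\ge1.$$

By Fatou's lemma, $\mathsf S_+$ and $\mathsf S_-$ have positive probability. □

**Remark.** Theorem 3.4 applies to every finitely dependent process, including the 1-dependent 4-coloring and the 2-dependent 3-coloring of [Holroyd and Liggett, 2016]. These two processes have no finite HMM.

## 3.2 Implications for the hierarchy of models

Let Ps, Gen, Rec and Pd denote the classes of ergodic processes that have, respectively, a countable prescient memory, a countable stationary HMM, a recurrent model, and a countable predictive model. The results of [Löhr and Ay, 2009, Example 3.6 and Appendix A.3] give $\mathrm{Ps}\subsetneq\mathrm{Gen}$. We extend this to

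$$\mathrm{Ps}\;\subsetneq\;\mathrm{Gen}\;\subsetneq\;\mathrm{Rec}\;\subsetneq\;\mathrm{Pd}. \tag{8}$$

The two new inclusions follow from Proposition 3.2 and Definition 3.1. Our examples of strictness share one construction.

Let $\xi_{\mathbb Z}$ be i.i.d. and uniform on $\{-1,1\}$, and fix a set of words called *patterns*. Put $\eta_t=1$ if $(\dots,\xi_{t-1},\xi_t)$ ends with a pattern, and $\eta_t=0$ otherwise. The process $X_t:=(\xi_t,\eta_t)$ is stationary and ergodic. We call a letter *marked* if its second component is $1$.

Suppose that $L_-$ and $L_+$ are integer-valued functions of $\xi_{-\mathbb N_0}$ and $\xi_{\mathbb N}$, respectively. Suppose also that every occurrence of a pattern covering the times $0$ and $1$ has length at most $R=R(L_-,L_+)$. Define

$$M:=\big(L_-,\,L_+,\,\xi_{[-R+1,0]}\big).$$

Each event $\{M=m\}$ is a rectangle for $\xi$, so $\xi_{-\mathbb N_0}$ and $\xi_{\mathbb N}$ are independent given $M$. The past of $X$ is a function of $\xi_{-\mathbb N_0}$, and its future is a function of $M$ and $\xi_{\mathbb N}$. Proposition 2.2 therefore gives a predictive memory with entropy

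$$H(M)\;\le\;H(L_-)+H(L_+)+\ln(2)\,\mathbb E R. \tag{9}$$

**Example 3.5 (predictive model smaller than every stationary HMM).** Fix a large integer $L$. A word of length $n$ is a pattern if the absolute value of its sum exceeds $n^{3/4}+2L$.

*The memory can have small entropy.* Let $L_+$ be the least integer $\ell\ge L$ such that

$$|\xi_1+\dots+\xi_j|\le\tfrac14j^{3/4}+\ell\qquad\text{for all }j.$$

Define $L_-$ in the same way from $\xi_0,\xi_{-1},\dots$. A pattern of length $n$ covering $0$ and $1$ satisfies $n^{3/4}+2L<\frac12n^{3/4}+L_-+L_+$. So we may take

$$R=\big\lceil(2(L_-+L_+-2L))^{4/3}\big\rceil.$$

Hoeffding's inequality gives $\mathbb P(L_\pm>\ell)\le\sum_{j>\ell}2e^{-\sqrt j/32}$ for $\ell\ge L$. Hence all moments of $L_\pm-L$ tend to $0$ as $L\to\infty$, and so does the bound (9).

Take $L$ so large that $p:=\mathbb P(L_-=L)>\frac12$. Note that $\mathbb P(\eta_0=0)\ge p$.

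*There is a recurrent model.* Call a non-empty word over $\{-1,1\}$ *good* if its sum is zero and each prefix and suffix, of length $j$ say, has absolute sum at most $\frac14j^{3/4}+L$. Good words are closed under concatenation. Let $\hat w$ be the word $w$ together with the marks caused by patterns inside $w$.

No pattern crosses the junction of two good words. Hence $\mathsf S:=\{\hat w:w\text{ good}\}$ is closed under concatenation. Likewise, no pattern crosses the junction of a past with $L_-=L$ and a good word. Thus

$$p\,2^{-|w|}\le P(\hat w)\le2^{-|w|}\qquad\text{for good }w,$$

and (4) holds with $c=p$.

Let $\tau_n$ be the time of the $n$-th return of the walk $\xi_1+\dots+\xi_t$ to zero. The law of $\xi_{[1,\tau_n]}$ is invariant under reversal, so this word is good with probability at least $2p-1$. Hence $X_{[1,\tau_n]}\in\mathsf S$ with probability at least $p(2p-1)$, and Fatou's lemma gives $P_+(\mathsf S_+)>0$. The same argument applies to the backward walk, because the part of $\xi$ beyond its $n$-th return is independent of the part already read. So $P_-(\mathsf S_-)>0$, and Theorem 3.3 applies.

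*There is no countable stationary HMM.* Consider any recurrent model. Unmarked letters occur infinitely often, so some block $w_0$ contains one.

Let $w$ be a concatenation of blocks whose $\xi$-component has non-zero sum. All powers $w^j$ have positive probability. Their sums grow linearly, so for large $j$ every letter in the last copy of $w$ must be marked. Hence $w$ has only marked letters.

It follows that $w_0$ has sum zero, and so does $w_0w_1$ for every block $w_1$. Thus all blocks have sum zero, and the walk is at the same level at all visits to the reset state. A simple random walk almost surely visits each level with frequency zero. By Proposition 3.2, the process is not in Gen. ◊

**Remark.** An invariant distribution of finite entropy is carried by a countable set, so the generative complexity in Example 3.5 is infinite. The entropy bound concerns the memory at time zero, as in [Löhr and Ay, 2009], and not the later states of the generator.

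Such a separation is impossible with finitely many states. In a finite predictive model, the law of the state at any time generates $P_+$. A limit point of the Cesàro averages of these laws is invariant and still generates $P_+$.

**Example 3.6 (predictive model without reset).** Let the patterns be the fourth powers $uuuu$ with $|u|\ge L$. Let $L_+$ be the largest $\ell\ge L$ such that $\xi_{\mathbb N}$ begins with a square $uu$ with $|u|=\ell$, and put $L_+=0$ if there is none. Define $L_-$ by squares at the end of $\xi_{-\mathbb N_0}$. These variables are almost surely finite, and $\mathbb P(L_\pm=\ell)\le2^{-\ell}$.

A fourth power covering $0$ and $1$ has at least two full periods on one side. So we may take $R=4\max(L_-,L_+)$, and again the bound (9) tends to $0$ as $L\to\infty$.

Suppose there were a recurrent model, and let $w$ be a block. The word $w^{4L+1}$ has positive probability, and a pattern ends at every position of its last copy of $w$. So all letters of all blocks are marked. This contradicts $\mathbb P(\eta_0=1)\le\sum_{\ell\ge L}2^{-3\ell}<1$. The process lies in Pd but not in Rec. ◊

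The predictive information $I(X_{-\mathbb N_0}:X_{\mathbb N})$ is a lower bound for the entropy of a predictive memory [Löhr and Ay, 2009, Section 1.2]. The last example shows that this bound has no converse.

**Example 3.7 (small predictive information without a countable model).** Let the patterns be the squares $uu$ with $|u|\ge L$. Let $W$ record which intervals containing $0$ and $1$ carry a pattern. The future of $X$ is a function of $\xi_{\mathbb N}$ and $W$. With $H_2$ the binary entropy, we get

$$I(X_{-\mathbb N_0}:X_{\mathbb N})\;\le\;H(W)\;\le\;\sum_{\ell\ge L}2\ell\,H_2(2^{-\ell}),$$

which tends to $0$ as $L\to\infty$.

Let $E$ be the event that $\eta_0=0$ and that, for every $t\ge1$ with $\eta_t=1$, the finite word $\xi_{[1,t]}$ ends with a pattern. This is a rectangle for $X$, and it has positive probability for large $L$. If $P$ were decomposable, then $P|_E$ would dominate a non-zero product measure. Projecting to $\xi$, we would get sets $A$ of pasts and $B$ of futures, both of positive probability, such that $E$ holds almost surely on $\{\xi\in A\times B\}$.

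For $|w|=n$, put

$$\alpha_n(w):=\mathbb P(A\mid\xi_{[-n+1,0]}=w),\qquad\beta_n(w):=\mathbb P(B\mid\xi_{[1,n]}=w).$$

By martingale convergence, $\alpha_n$ and $\beta_n$ are approximated in $L^1$, uniformly in $n\ge j$, by functions of the last and of the first $j$ letters, respectively. For uniform $w$ and $n\ge2j$, these functions are independent. Therefore

$$2^{-n}\sum_{|w|=n}\alpha_n(w)\beta_n(w)\;\longrightarrow\;\mathbb P(A)\mathbb P(B)>0.$$

So for some $n\ge L$, the events $E$ and $\xi_{[-n+1,0]}=\xi_{[1,n]}$ occur together with positive probability. Then $\eta_n=1$, and by $E$ the word $\xi_{[1,n]}$ ends with a pattern. But then so does $\xi_{[-n+1,0]}$, contradicting $\eta_0=0$. The process is not in Pd. ◊

# 4 Conclusions

For an ergodic process, a single product minorant is necessary and sufficient for a countable predictive model. Under $\psi$-mixing, such a model always exists and can be given a reset state. The passage from an uncountable $\varepsilon$-machine to a discrete predictive memory, which Löhr and Ay exhibited for an HMM, is therefore available for a large class of processes defined without reference to hidden states.

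With finitely many states, predictive models and stationary HMMs describe the same processes. With countably many states they do not, and an arbitrarily small predictive memory is compatible with infinite generative complexity. Theorem 3.3 is a sufficient condition only, and we do not have an equally simple characterization of Rec.

# A Appendix: Construction of the reset state

We prove Theorem 3.3. The plan is to satisfy both equations in (3) as inequalities, and then to increase the weights until the masses force equality. The candidate for $\nu$ changes slightly at each step.

## A.1 Word operators

By (4), we may delete all words of probability zero from $\mathsf S$. Put $\Theta:=P_+|_{\mathsf S_+}$. For a word $w$, martingale convergence gives

$$p_w(y):=\mathbb P(X_{[-|w|+1,0]}=w\mid X_{\mathbb N}=y)=\lim_n\frac{P(wy_{[1,n]})}{P(y_{[1,n]})}\qquad\text{a.s.}$$

Let $w\in\mathsf S$. By (4), $p_w\ge cP(w)$ almost everywhere on $\mathsf S_+$. Since also $w\mathsf S_+\subseteq\mathsf S_+$, we obtain

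$$cP(w)\;w\Theta\;\le\;\Theta|_{[w]}\qquad\text{for }w\in\mathsf S. \tag{10}$$

The same bound on $p_w$ shows that the law of the future, given that the past ends with $w\in\mathsf S$, dominates $c\Theta$. Martingale convergence in the past then gives

$$P\;\ge\;c\,P_-|_{\mathsf S_-}\otimes\Theta. \tag{11}$$

In particular, $P$ is decomposable by Theorem 2.4.

A formal sum $\Gamma=\sum_wg(w)\,w$ with $g\ge0$ acts on measures by $\Gamma\lambda=\sum_wg(w)\,w\lambda$. Such sums are multiplied by concatenation. Put $|\Gamma|:=\sum_wg(w)$, so that $|\Gamma\lambda|=|\Gamma|\,|\lambda|$. Let $\|\Gamma\|$ be the least constant with $\Gamma\Theta\le\|\Gamma\|\,\Theta$. This quantity is submultiplicative and at least $|\Gamma|$.

A *word operator* is a finite sum over words in $\mathsf S$. By (10), it has finite norm.

**Definition A.1 (admissible pair).** A word operator $\Phi$ and a measure $\lambda\ne0$ form an *admissible pair* if

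$$\Phi\lambda\le\lambda\le2\Theta\qquad\text{and}\qquad\|G\|<\infty,\quad\text{where }G:=\sum_{j\ge0}\Phi^j.$$

For an admissible pair, $|\Phi|<1$ and $\lambda=G\rho$ with $\rho:=\lambda-\Phi\lambda$. Moreover,

$$\Phi G\Theta=G\Theta-\Theta\le(1-\|G\|^{-1})\,G\Theta.$$

Hence the finite sums $G_N:=\sum_{j\le N}\Phi^j$ satisfy

$$\|G-G_N\|=\|\Phi^{N+1}G\|\longrightarrow0. \tag{12}$$

## A.2 Two approximation lemmas

We will need to place measures $w\lambda$ inside a compact set $Y$, which may have empty interior. This cannot be done exactly. However, for widely separated word lengths, the parts outside $Y$ can be made disjoint. Their average then has uniformly small density.

**Lemma A.2 (disjoint errors).** *Let $Y\subseteq\Omega_+$ be compact. For infinitely many $n$, let $W_n$ be a finite set of words $w$ with $|w|\ge n$ and $[w]\cap Y\ne\emptyset$. For all $J\in\mathbb N$ and $\delta>0$, there are indices $n_1<\dots<n_J$ and a measurable set $K$ with $\Theta(K^c)<\delta$ such that every $y\notin Y$ lies in at most one of the sets*

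$$\bigcup_{w\in W_{n_j}}wK,\qquad j=1,\dots,J.$$

*Proof.* Let $Y_n$ be the union of the cylinders of length $n$ that meet $Y$. Since $Y$ is closed, $Y_n\setminus Y$ decreases to the empty set. Choose any available index $n_1$. Given $n_j$, choose an available $n_{j+1}>n_j$ with

$$\sum_{w\in W_{n_j}}(w\Theta)(Y_{n_{j+1}}\setminus Y)<\delta/J.$$

Let $K$ be the set of all $y'$ such that $wy'\notin Y_{n_{j+1}}\setminus Y$ for all $j\le J$ and $w\in W_{n_j}$. Then $\Theta(K^c)<\delta$. If $y\in wK\setminus Y$ with $w\in W_{n_j}$, then $y\in Y_{n_j}\setminus Y_{n_{j+1}}$. This determines $j$. □

**Lemma A.3 (trimming).** *Let $(\Phi,\lambda)$ be admissible and $\delta>0$. There is $\delta'>0$ with the following property. Whenever $\Theta(K^c)<\delta'$, there is $\rho_0\le\rho$ such that $\lambda_0:=G\rho_0$ satisfies*

$$\Phi\lambda_0\le\lambda_0\le\lambda,\qquad|\lambda_0|\ge|\lambda|-\delta,\qquad\lambda_0\le2\Theta|_K+\delta\Theta.$$

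*Proof.* Choose $N$ with $\|G-G_N\|\le\delta/2$. Let $V$ be the finite set of words occurring in $G_N$, including the empty word. Let $\rho_0$ be the restriction of $\rho$ to $\{y:vy\in K\text{ for all }v\in V\}$. The first assertion is immediate.

The lost mass $|\lambda|-|\lambda_0|$ is at most $2|G|\sum_{v\in V}(v\Theta)(K^c)$. By (10), this is at most $\delta$ if $\delta'$ is small.

Finally, $G_N\rho_0$ is carried by $K$ and dominated by $\lambda\le2\Theta$, while $(G-G_N)\rho_0\le\delta\Theta$. □

## A.3 Increasing the weights

The next lemma is the central step. It increases $|\Phi|$ by an amount of order $\theta$, while the change of $\lambda$ is only of order $\theta^2$.

**Lemma A.4 (adding blocks).** *Let $(\Phi,\lambda)$ be admissible and $0<\theta\le1$. There are a word operator $\Gamma$ and a measure $\lambda'$ such that, with $\Phi':=\Phi+\theta\Gamma$ and $G':=\sum_j(\Phi')^j$,*

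$$|\Gamma|\ge\tfrac c{24}\,|\lambda|\,(1-|\Phi|),\qquad\|G'\|<\infty,$$

$$\Phi'\lambda'\le\lambda'\le\lambda+2\theta^2\Theta,\qquad|\lambda'|\ge|\lambda|-\theta^2.$$

*Proof. Choice of words.* Choose $N$ with $\|G-G_N\|\le1$. Write $G_N=\sum_{v\in V}\gamma(v)\,v$, where $V\subseteq\mathsf S\cup\{\emptyset\}$ is finite and contains $\emptyset$. Let $\ell$ be the largest length of a word in $V$. Put

$$r:=\frac{\mathrm d\rho}{\mathrm dP_+}\le2,\qquad q_v(w):=\frac{\rho[w]}{P(vw)}.$$

For $\rho$-almost every $y$ and every $v\in V$, the sequence $q_v(y_{[1,n]})$ converges to $r(y)/p_v(y)\in(0,\infty)$. Hence there are $n_0$ and a compact set $Y\subseteq\mathsf S_+$ with $\rho(Y)\ge|\rho|/2$, on which these limits hold and

$$q_v(y_{[1,n]})\le2\,q_v(y_{[1,n']})\qquad\text{for all }y\in Y,\ v\in V,\ n,n'\ge n_0. \tag{13}$$

Let $n\ge n_0+\ell$. For each $y\in Y$, take its shortest prefix in $\mathsf S$ of length at least $n$, and let $W_n$ be the set of these words. Their cylinders are disjoint and cover $Y$. By compactness, $W_n$ is finite. Define

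$$\Gamma_n:=\frac c{12}\sum_{w\in W_n}\rho[w]\;w.$$

Then $|\Gamma_n|\ge\frac c{24}|\rho|=\frac c{24}|\lambda|(1-|\Phi|)$.

By (10), the $\Theta$-density of $\Gamma_n\Theta$ on $[w]$, $w\in W_n$, is at most $q_\emptyset(w)/12$. We have $q_\emptyset(w)\le2$. For $y\in Y\cap[w]$, (13) also gives $q_\emptyset(w)\le2r(y)$. Thus

$$\|\Gamma_n\|\le\tfrac16\qquad\text{and}\qquad(\Gamma_n\Theta)|_Y\le\tfrac16\rho. \tag{14}$$

*A bound independent of $\Phi$.* We claim that

$$\|G\Gamma_n\|\le\tfrac12. \tag{15}$$

Fix $y\in\mathsf S_+$ and let $z:=y_{[1,n_0+\ell]}$. For each $v\in V$, there is at most one $w_v\in W_n$ such that $vw_v$ is a prefix of $y$. If it exists, write $z=vw_v'$. Then $w_v'$ is a prefix of $w_v$ of length at least $n_0$, and $w_v$ is a prefix of a point of $Y$.

Apply (10) to the words $vw_v\in\mathsf S$, and then (13). For almost every $y$, the $\Theta$-density of $G_N\Gamma_n\Theta$ at $y$ is at most

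$$\frac1{12}\sum_v\gamma(v)\,q_v(w_v)\;\le\;\frac16\sum_v\gamma(v)\frac{\rho[w_v']}{P(z)}\;\le\;\frac16\,\frac{(G_N\rho)[z]}{P(z)}\;\le\;\frac13.$$

Here the sums run over those $v$ for which $w_v$ exists, and the last step uses $G_N\rho\le\lambda\le2P_+$. Adding $\|G-G_N\|\,\|\Gamma_n\|\le\frac16$ proves (15).

*Averaging.* Put $\delta:=\theta^2/\|G\|\le\theta^2$. Take $\delta'$ from Lemma A.3 and an integer $J\ge1/\delta$. Lemma A.2 provides $n_1,\dots,n_J$ and $K$ with $\Theta(K^c)<\delta'$. Let

$$\Gamma:=\frac1J\sum_{j=1}^J\Gamma_{n_j}.$$

The lower bound on the mass and the bounds (14) and (15) pass to $\Gamma$. Outside $Y$, the measures $\Gamma_{n_j}(\Theta|_K)$ are carried by disjoint sets. Therefore

$$\Gamma(\Theta|_K)\le\tfrac16\rho+\tfrac1{6J}\Theta.$$

With $\rho_0$ and $\lambda_0$ from Lemma A.3, it follows that

$$\Gamma\lambda_0\;\le\;2\Gamma(\Theta|_K)+\delta\,\Gamma\Theta\;\le\;\rho+\delta\Theta. \tag{16}$$

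*The new measure.* Expanding the powers of $\Phi'$ gives

$$G'=\sum_{j\ge0}(\theta G\Gamma)^jG=G+\theta G\Gamma G'.$$

So $\|G'\|\le2\|G\|$ by (15). Define

$$\rho':=(\rho_0-\theta\Gamma\lambda_0)_+,\qquad\lambda':=G'\rho'.$$

Then $\lambda'-\Phi'\lambda'=\rho'\ge0$. Taking masses,

$$(1-|\Phi'|)\,|\lambda'|\;=\;|\rho'|\;\ge\;|\rho_0|-\theta|\Gamma|\,|\lambda_0|\;=\;(1-|\Phi'|)\,|\lambda_0|.$$

Hence $|\lambda'|\ge|\lambda_0|\ge|\lambda|-\theta^2$.

For the upper bound, (15) and $\lambda_0\le2\Theta$ first give

$$\lambda'\;\le\;G'\rho_0\;=\;\sum_{j\ge0}(\theta G\Gamma)^j\lambda_0\;\le\;\lambda_0+2\theta\,\Theta.$$

By (16), $\rho'+\theta\Gamma\lambda_0=\max(\rho_0,\theta\Gamma\lambda_0)\le\rho+\delta\Theta$. Combining the two estimates,

$$\lambda'\;=\;G\rho'+\theta G\Gamma\lambda'\;\le\;G(\rho'+\theta\Gamma\lambda_0)+\theta^2\Theta\;\le\;\lambda+2\theta^2\Theta.\qquad\square$$

For the second equation in (3), we use *entrance operators*. These are finite sums $\Lambda=\sum_w\mu_w\otimes w$ over arbitrary words, acting by $\Lambda\lambda=\sum_w\mu_w\otimes w\lambda$, for which $\Lambda\Theta$ is dominated by a multiple of $P$. Put $|\Lambda|:=\sum_w|\mu_w|$.

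**Lemma A.5 (adding initial words).** *There is a constant $\kappa>0$ with the following property. Let $(\Phi,\lambda)$ be admissible, let $\Lambda$ be an entrance operator with $\Lambda\lambda\le P$, and let $\delta>0$. Then there are an entrance operator $\Delta$ and a measure $\lambda_0$ such that*

$$\Phi\lambda_0\le\lambda_0\le\lambda,\qquad|\lambda_0|\ge|\lambda|-\delta,$$

$$(\Lambda+\Delta)\lambda_0\le(1+\delta)P,\qquad|\Delta|\ge\kappa\,(1-|\Lambda\lambda|).$$

*Proof.* Let $r$ be the $P$-density of $P-\Lambda\lambda$. We may assume $\int r\,\mathrm dP>0$. Let $h$ and $g$ be the densities of $P$ and $\Lambda\lambda$ with respect to $P_-\otimes P_+$.

Since $P$ is decomposable, $h$ can be chosen as in Lemma 2.3. The function $g$ is a finite sum of products of real-valued functions. Each set $\{g<s\}$ is thus the preimage of an open subset of some $\mathbb R^k\times\mathbb R^k$ under a product map, and so it is a countable union of rectangles. For $0\le t<1$, up to a $P$-null set independent of $t$,

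$$\{r>t\}=\bigcup_{s\in\mathbb Q}\{g<s\}\cap\{(1-t)h>s\}.$$

By Lemma 2.3, $r$ is almost surely an increasing limit of step functions. Using inner regularity, we find

$$r_0=\sum_{i=1}^Ic_i\,1_{A_i\times Y_i}\le r\qquad\text{with}\qquad\int r_0\,\mathrm dP\ge\tfrac12\int r\,\mathrm dP,$$

where $0<c_i\le1$, the sets $Y_i$ are compact, and $P(A_i\times Y_i)>0$.

Apply (2) to the product measure in (11), that is, to $\mu=cP_-|_{\mathsf S_-}$ and $\nu=\Theta$. Let $m:=\int\varphi\,\mathrm dP>0$, and define

$$\Delta_{i,n}:=\frac{c_i}2\sum_{|w|=n,\ [w]\cap Y_i\ne\emptyset}\mu^w|_{A_i}\otimes w.$$

The $P$-density of $\Delta_{i,n}\Theta$ is at most $c_i/2$, vanishes outside $A_i\times\Omega_+$, and equals $\frac{c_i}2\varphi\circ\sigma^n$ on $A_i\times Y_i$. By the ergodic theorem, there are infinitely many $n$ with

$$|\Delta_{i,n}\Theta|\ge\tfrac m4\,c_i\,P(A_i\times Y_i).$$

For each $i$, apply Lemma A.2 to $Y_i$ and these $n$. We get indices $n_{i1},\dots,n_{iJ}$ and a set $K_i$. Put

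$$K:=\bigcap_iK_i,\qquad\Delta:=\frac1J\sum_{i,j}\Delta_{i,n_{ij}}.$$

For any $J$, we can make $\Theta(K^c)$ as small as we wish. We have

$$\Delta\Theta\le I\,P,\qquad\Delta(\Theta|_K)\le\Big(\frac{r_0}2+\frac IJ\Big)P,\qquad|\Delta|\ge|\Delta\Theta|\ge\frac m8\int r\,\mathrm dP.$$

Lemma A.3, applied with a tolerance $\delta_1\le\delta$, gives $\lambda_0$ with

$$\Delta\lambda_0\le(r+2I/J+I\delta_1)\,P.$$

Also $\Lambda\lambda_0\le(1-r)P$. Choosing $J$ and $\delta_1$ beforehand so that $2I/J+I\delta_1\le\delta$ proves the lemma with $\kappa=m/8$. □

## A.4 Passing to the limit

*Proof of Theorem 3.3.* Let $\beta:=|\Theta|\le1$, and choose $\delta_k>0$ with $\sum_{k\ge0}\delta_k\le\beta/2$. We construct admissible pairs $(\Phi_k,\lambda_k)$ and entrance operators $\Lambda_k$ with $\Lambda_k\lambda_k\le P$. We start from the zero operators and the measure $\Theta$. Round $k$ has three steps.

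1. Apply Lemma A.5 with a small $\delta$, and put $\Lambda_{k+1}:=\Lambda_k+\Delta$. Let $C_k$ satisfy $\Lambda_{k+1}\Theta\le C_kP$.
2. For a large integer $J$, apply Lemma A.4 successively $J$ times with $\theta=1/J$. Call the resulting word operator $\Phi_{k+1}$. In total, the measure increases by at most $(2/J)\Theta$ and loses mass at most $1/J$.
3. Divide the resulting measure by $1+\delta+2C_k/J$, and call it $\lambda_{k+1}$. Then $\Lambda_{k+1}\lambda_{k+1}\le P$.

Choose first $\delta$ small and then $J$ large, so that every measure in round $k$ is at most $\lambda_k+\delta_k\Theta$ and has mass at least $|\lambda_k|-\delta_k$. By induction, all measures in the construction are at most $2\Theta$ and have mass at least $\beta/2$. So every pair to which a lemma is applied is admissible.

The measures $\lambda_k+\sum_{j\ge k}\delta_j\Theta$ decrease. Hence $\lambda_k$ converges in total variation to a measure $\lambda$ with $|\lambda|\ge\beta/2$. The coefficients of $\Phi_k$ and $\Lambda_k$ increase to those of countable sums $\Phi$ and $\Lambda$. For $j\le k$, we have $\Phi_j\lambda_k\le\lambda_k$ and $\Lambda_j\lambda_k\le P$. Letting first $k$ and then $j$ tend to infinity gives

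$$\Phi\lambda\le\lambda\qquad\text{and}\qquad\Lambda\lambda\le P. \tag{17}$$

By Lemma A.4,

$$1-|\Phi_{k+1}|\;\le\;\Big(1-\frac{c\beta}{48J}\Big)^J(1-|\Phi_k|)\;\le\;e^{-c\beta/48}\,(1-|\Phi_k|).$$

Thus $|\Phi|=1$.

The increasing sequence $|\Lambda_k|$ is bounded by $2/\beta$, so its increments tend to zero. By Lemma A.5, this forces $|\Lambda_k\lambda_k|\to1$. Thus $|\Lambda\lambda|=1$.

In each inequality of (17), the two sides therefore have the same mass, and equality holds. With $\nu:=\lambda/|\lambda|$, this is a representation (3). □

## References

[Athreya and Ney, 1978] Athreya, K. B. and Ney, P. (1978). A new approach to the limit theory of recurrent Markov chains. *Transactions of the American Mathematical Society*, 245:493–501.

[Berbee, 1987] Berbee, H. (1987). Chains with infinite connections: Uniqueness and Markov representation. *Probability Theory and Related Fields*, 76:243–253.

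[Berbee and Bradley, 1984] Berbee, H. C. P. and Bradley, R. C. (1984). A limitation of Markov representation for stationary processes. *Stochastic Processes and their Applications*, 18:33–45.

[Bertrand, 1988] Bertrand, A. (1988). Specification, synchronisation, average length. In *Coding Theory and Applications*, volume 311 of *Lecture Notes in Computer Science*, pages 86–95. Springer.

[Comets et al., 2002] Comets, F., Fernández, R., and Ferrari, P. A. (2002). Processes with long memory: Regenerative construction and perfect simulation. *Annals of Applied Probability*, 12:921–943.

[Erdos et al., 1998] Erdos, J. A., Katavolos, A., and Shulman, V. S. (1998). Rank one subspaces of bimodules over maximal abelian selfadjoint algebras. *Journal of Functional Analysis*, 157:554–587.

[Gallo, 2011] Gallo, S. (2011). Chains with unbounded variable length memory: Perfect simulation and a visible regeneration scheme. *Advances in Applied Probability*, 43:735–759.

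[Heller, 1965] Heller, A. (1965). On stochastic processes derived from Markov chains. *Annals of Mathematical Statistics*, 36:1286–1291.

[Holroyd et al., 2020] Holroyd, A. E., Hutchcroft, T., and Levy, A. (2020). Mallows permutations and finite dependence. *Annals of Probability*, 48:343–379. arXiv:1706.09526.

[Holroyd and Liggett, 2016] Holroyd, A. E. and Liggett, T. M. (2016). Finitely dependent coloring. *Forum of Mathematics, Pi*, 4:e9. arXiv:1403.2448.

[Kendall and Montana, 2002] Kendall, W. S. and Montana, G. (2002). Small sets and Markov transition densities. *Stochastic Processes and their Applications*, 99:177–194.

[Kumar et al., 2014] Kumar, G. R., Li, C. T., and El Gamal, A. (2014). Exact common information. In *IEEE International Symposium on Information Theory*, pages 161–165.

[Lalley, 1986] Lalley, S. P. (1986). Regenerative representation for one-dimensional Gibbs states. *Annals of Probability*, 14:1262–1271.

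[Löhr, 2012] Löhr, W. (2012). Predictive models and generative complexity. *Journal of Systems Science and Complexity*, 25:30–45.

[Löhr and Ay, 2009] Löhr, W. and Ay, N. (2009). On the generative nature of prediction. *Advances in Complex Systems*, 12:169–194. Numbering refers to MPI MIS Preprint 8/2008, revised version.

[Nummelin, 1978] Nummelin, E. (1978). A splitting technique for Harris recurrent Markov chains. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 43:309–318.

[Rost, 1971] Rost, H. (1971). The stopping distributions of a Markov process. *Inventiones Mathematicae*, 14:1–16.

[Ruebeck et al., 2018] Ruebeck, J., James, R. G., Mahoney, J. R., and Crutchfield, J. P. (2018). Prediction and generation of binary Markov processes: Can a finite-state fox catch a Markov mouse? *Chaos*, 28:013109. arXiv:1708.00113.

[Shalizi and Crutchfield, 2001] Shalizi, C. R. and Crutchfield, J. P. (2001). Computational mechanics: Pattern and prediction, structure and simplicity. *Journal of Statistical Physics*, 104:817–879.
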